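# A Short Proof of the Dynamic Regret Bound for Multi-Agent Tracking under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the high-probability regret bound of Shahrampour and Jadbabaie for a network that tracks a moving target by decentralized Mirror Descent. The original proof rests on two lemmas from a companion paper. We give a proof that uses only the textbook inequality for one mirror step and the Azuma–Hoeffding inequality. It measures disagreement on zero-sum combinations of the agents' estimates, which reduces the network analysis to a one-line induction in any norm. The rest of the argument follows a single scalar per round. We obtain the full theorem, with smaller constants and with the worst agent of each round in place of the average agent.

## I. Introduction

Sensor and robotic networks are often asked to follow a moving quantity that no single agent can observe in full. Shahrampour and Jadbabaie [1] treat this task as distributed online optimization. They prove that, with high probability, the dynamic regret of a decentralized Mirror Descent is at most the sum of a tracking error, a network error, and a stochastic error.

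Their proof has three layers: *(i)* a lemma on the distance from each estimate to the network mean; *(ii)* a lemma on a weighted sum of differences of Bregman divergences; *(iii)* a main argument that moves the loss to the network mean and back, splits its linearization into four inner products, and estimates each of them. The two lemmas are proved in [2].

We give a direct proof based on two observations.

*(i) Averaging contracts coefficients.* A consensus step turns a zero-sum combination of the estimates into another one, whose coefficient vector is shorter by the factor $\sigma_2(W)$. This contraction takes place in Euclidean space, whatever norm the estimates carry. One induction therefore bounds all distances between agents. The network mean, the explicit solution of the recursion, and mixing estimates for powers of $W$ are not needed.

*(ii) One inequality for the mirror step is enough.* Evaluated at the starting point of the step, it bounds the length of the step. Evaluated at the target, it bounds a scalar $Z_t$, the observed linear loss of the starting points. We compare the regret directly with the conditional mean of $Z_t$, which removes the four-term split.

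**Related Literature on Decentralized Mirror Descent:** Dynamic regret and telescoping with decreasing step sizes go back to Zinkevich [3], and Hall and Willett [4] incorporate non-expansive dynamics. Our tracking step condenses their argument as adapted to networks in [2], and the use of Azuma's inequality follows [1]. The usual network analysis solves the recursions for each agent and for the mean, subtracts them, and applies an $\ell_1$ mixing estimate; see Duchi et al. [5] and the recent monograph [6, Sec. 2.3.3]. Yuan et al. [7] bound the regret of individual agents through pairwise distances, as we do.

Closest to our network step is the work of Doan et al. [8] on time-invariant losses. They also bound the step length by testing at the starting point, and they derive a one-step recursion for the spectral norm of the centered matrix of iterates. Their argument assumes a Hilbert norm and yields the factor $\sqrt{n\min\{n,d\}}$ where [1] requires $\sqrt n$. Our induction can be read as their recursion for the operator norm from $\ell_2$ to an arbitrary norm, with distances read off directly from test vectors. Testing a stochastic matrix on zero-sum vectors is classical in the theory of ergodicity coefficients [9].

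| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $a(i)$ | Entry $i$ of the vector $a$ |
| $\Delta_n$ | Probability vectors in $\mathbb R^n$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_*$ | An arbitrary norm on $\mathbb R^d$ and its dual |
| $\lVert\cdot\rVert_p$ | The $\ell_p$ norm |
| $\sigma_2(W)$ | Second largest modulus of an eigenvalue of $W$ |

## II. Problem Formulation and Algorithm

### A. Dynamical Model and Regret

The setting is that of [1]. Let $\mathcal X\subset\mathbb R^d$ be convex and compact. In round $t\in[T]$, agent $i\in[n]$ has a convex loss $f_{i,t}:\mathcal X\to\mathbb R$. The target $x_t^\star\in\mathcal X$ minimizes $f_t:=\frac1n\sum_i f_{i,t}$ and obeys
$$x^\star_{t+1}=Ax^\star_t+v_t,$$
with a known matrix $A$ and adversarial noise $v_t$. The dynamic regret of the estimates $x_{i,t}$ is
$$\mathbf{Reg}^d_T:=\frac1n\sum_{i=1}^n\sum_{t=1}^T f_t(x_{i,t})-\sum_{t=1}^T f_t(x_t^\star).$$

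### B. Technical Assumptions

Let $\mathcal R$ be differentiable and 1-strongly convex on $\mathcal X$ with respect to $\|\cdot\|$. Write $D(x,y):=\mathcal R(x)-\mathcal R(y)-\langle\nabla\mathcal R(y),x-y\rangle$ and $R^2:=\sup_{x,y\in\mathcal X}D(x,y)$, so that
$$\tfrac12\|x-y\|^2\le D(x,y)\le R^2\qquad(x,y\in\mathcal X).\tag{1}$$

**Assumption 1.** Every $f_{i,t}$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 2.** The network is connected, and its weight matrix $W$ is symmetric and doubly stochastic, with positive diagonal.

Call $a\in\mathbb R^n$ *zero-sum* if $\sum_i a(i)=0$. The all-ones vector is a top eigenvector of $W$, so
$$a\text{ zero-sum}\ \Longrightarrow\ Wa\text{ zero-sum and }\|Wa\|_2\le\sigma_2(W)\|a\|_2.\tag{2}$$

**Assumption 3.** For each $x\in\mathcal X$, the function $D(x,\cdot)$ is convex on $\mathcal X$.

**Assumption 4.** For each $z\in\mathcal X$, the function $D(\cdot,z)$ is $K$-Lipschitz on $\mathcal X$.

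**Assumption 5.** We have $\|A\|\le1$, and $D(Ax,Ay)\le D(x,y)$ for $x,y\in\mathcal X$.

As in [1], it is understood that $A$ maps $\mathcal X$ into itself, so that these divergences and the losses of the estimates are defined.

### C. Decentralized Online Mirror Descent

Let $\mathcal F_{t-1}$ hold all information available before the gradients of round $t$ are drawn. As in the martingale step of [1], this includes the losses and the target of round $t$, which may depend on the past. Let $\nabla_{i,t}$ be a (sub)gradient of $f_{i,t}$ at $x_{i,t}$. Agent $i$ observes an $\mathcal F_t$-measurable vector $g_{i,t}$ with
$$\mathbb E[g_{i,t}\mid\mathcal F_{t-1}]=\nabla_{i,t},\qquad\|g_{i,t}\|_*\le L.\tag{3}$$
In particular, $\|\nabla_{i,t}\|_*\le L$. The agents start from a common point of $\mathcal X$ (the origin in [1]) and update
$$
\begin{aligned}
y_{i,t}&=\sum_{j=1}^n[W]_{ij}\,x_{j,t},\\
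\hat x_{i,t+1}&=\operatorname*{argmin}_{x\in\mathcal X}\big\{\eta_t\langle x,g_{i,t}\rangle+D(x,y_{i,t})\big\},\\
x_{i,t+1}&=A\hat x_{i,t+1},
\end{aligned}\tag{4}
$$
with step sizes $\eta_0\ge\eta_1\ge\dots\ge\eta_{T+1}>0$. All of these points lie in $\mathcal X$.

## III. Theoretical Results

The following theorem is proved in the Appendix (Section VI).

**Theorem 1.** *Suppose that Assumptions 1–5 and condition (3) hold, and let the estimates follow (4). For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathbf{Reg}^d_T\le\sum_{t=1}^T\max_{j\in[n]}\big[f_t(x_{j,t})-f_t(x_t^\star)\big]\le\mathtt{E_{Track}}+\mathtt{E_{Net}}+\mathtt{E_{Stoch}},$$
*where*
$$
\begin{aligned}
\mathtt{E_{Track}}&:=\frac{R^2}{\eta_{T+1}}+\sum_{t=1}^T\frac{K}{\eta_t}\|x^\star_{t+1}-Ax^\star_t\|+L^2\sum_{t=1}^T\frac{\eta_t}{2},\\
\mathtt{E_{Net}}&:=2\sqrt2\,L^2\sqrt n\sum_{t=1}^T\sum_{\tau=0}^{t-1}\eta_\tau\,\sigma_2^{t-\tau-1}(W),\\
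\mathtt{E_{Stoch}}&:=2LR\sqrt{T\log(1/\delta)}.
\end{aligned}
$$

We compare this statement with the original.

▷ Theorem 1 of [1] is the same bound on $\mathbf{Reg}^d_T$ with $2R^2$, $K/\eta_{t+1}$, $4L^2$ and $8LR$ in place of $R^2$, $K/\eta_t$, $2\sqrt2L^2$ and $2LR$. None of these replacements lowers the bound, so that theorem follows term by term.

▷ The factor $\sigma_2^0(W)$ equals $1$ even when $\sigma_2(W)=0$. A remark in [1] drops the network error in that case, but it must be kept. For example, take two agents with all weights $1/2$, $\mathcal X=[-1,1]$, $\mathcal R(x)=x^2/2$, $A=1$, $\eta_t=1$ and $f_{i,t}(x)=|x|$. If they start at $0$ with subgradients $+1$ and $-1$, they alternate between opposite endpoints. The regret is then $T-1$, while the other two errors total $T/2+O(\sqrt T)$.

## IV. Example: Disagreement on the Simplex

This example, which the proof does not use, explains why we work with zero-sum combinations. In the Euclidean norm, a consensus step shrinks the root-mean-square distance to the mean by the factor $\sigma_2(W)$. In other norms this can fail.

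Equip $\Delta_n$ with the $\ell_1$ norm and place agent $j$ at the $j$-th vertex. Every agent is at distance $2(1-1/n)$ from the mean. If each row of $W$ has at most $k$ nonzero entries, every agent is still at distance at least $2(1-k/n)$ after averaging. On bounded-degree expanders the ratio of these distances tends to $1$, although $\sigma_2(W)$ stays bounded away from $1$.

By contrast, (2) shows that the largest value of $\|\sum_i a(i)x_i\|$ over zero-sum $a$ with $\|a\|_2\le1$ shrinks by the factor $\sigma_2(W)$ in every norm.

## V. Conclusion

We proved the tracking theorem of [1] from one inequality for the mirror step and one concentration inequality. The main simplification is to let the weight matrix act on coefficients, where the geometry is always Euclidean. The network step uses only a bound on the length of each local move and $\|A\|\le1$, so it also applies to other local update rules.

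## VI. Appendix

We need two textbook facts, neither of which involves a network or a moving target. The first is the inequality for one mirror step [10, Lemma 2.1], whose proof we include. The second is the Azuma–Hoeffding inequality for increments of conditional range $2c$ [11, Lemma A.7].

**Lemma 2.** *Let $y\in\mathcal X$, $\|g\|_*\le L$ and $\eta>0$, and let $z$ minimize $\eta\langle\cdot,g\rangle+D(\cdot,y)$ over $\mathcal X$. Then, for all $u\in\mathcal X$,*
$$D(u,z)\le D(u,y)-\eta\langle g,y-u\rangle+\tfrac12\eta^2L^2.$$

*Proof.* Optimality of $z$ and the definition of $D$ give
$$\eta\langle g,z-u\rangle\le\langle\nabla\mathcal R(z)-\nabla\mathcal R(y),u-z\rangle=D(u,y)-D(u,z)-D(z,y).$$
Add $\eta\langle g,y-z\rangle\le\eta L\|y-z\|\le\frac12\eta^2L^2+D(z,y)$, which follows from (1). ∎

**Lemma 3.** *If $Z_t$ is $\mathcal F_t$-measurable and $|Z_t|\le c$ for $t\in[T]$, then with probability at least $1-\delta$,*
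$$\sum_{t=1}^T\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\sum_{t=1}^TZ_t+c\sqrt{2T\log(1/\delta)}.$$

### A. Proof of Theorem 1

The first inequality of the theorem bounds an average by a maximum. For the second, write $\sigma:=\sigma_2(W)$ and
$$Z_t:=\frac1n\sum_{i=1}^n\langle g_{i,t},y_{i,t}-x_t^\star\rangle,\qquad s_t:=L\sqrt n\sum_{\tau=0}^{t-1}\eta_\tau\sigma^{t-\tau-1}.$$

**Network error.** Lemma 2 with $u=y_{i,t}$, together with (1), gives $\|\hat x_{i,t+1}-y_{i,t}\|\le\eta_tL$. Let $M_t$ be the matrix with columns $x_{1,t},\dots,x_{n,t}$. We claim that
$$\|M_ta\|\le s_t\|a\|_2\quad\text{for every zero-sum }a.$$
At the common start, the left side is zero. If the claim holds at time $t$, then $\|A\|\le1$, the identity $\sum_ia(i)y_{i,t}=M_tWa$, and (2) give
$$\|M_{t+1}a\|\le\|M_tWa\|+\eta_tL\|a\|_1\le(\sigma s_t+\eta_tL\sqrt n)\|a\|_2=s_{t+1}\|a\|_2,$$
which proves the claim.

A difference of two probability vectors is zero-sum and has Euclidean length at most $\sqrt2$. Hence $x_{j,t}$ and $y_{i,t}$ both lie within $\sqrt2s_t$ of $x_{i,t}$. By Assumption 1, convexity, and $\|\nabla_{i,t}\|_*\le L$,
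$$
\begin{aligned}
f_{i,t}(x_{j,t})-f_{i,t}(x_t^\star)&\le\sqrt2Ls_t+\langle\nabla_{i,t},x_{i,t}-x_t^\star\rangle\\
&\le2\sqrt2Ls_t+\langle\nabla_{i,t},y_{i,t}-x_t^\star\rangle.
\end{aligned}
$$
Since $y_{i,t}-x_t^\star$ is $\mathcal F_{t-1}$-measurable, (3) shows that the last inner product averages over $i$ to $\mathbb E[Z_t\mid\mathcal F_{t-1}]$. Therefore
$$\sum_{t=1}^T\max_j\big[f_t(x_{j,t})-f_t(x_t^\star)\big]\le\mathtt{E_{Net}}+\sum_{t=1}^T\mathbb E[Z_t\mid\mathcal F_{t-1}].\tag{5}$$

**Stochastic error.** By (1) and (3), $|Z_t|\le\sqrt2LR$. Lemma 3 then gives, with probability at least $1-\delta$,
$$\sum_{t=1}^T\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\mathtt{E_{Stoch}}+\sum_{t=1}^TZ_t.\tag{6}$$

**Tracking error.** We may take $v_T=0$, so that $x^\star_{T+1}\in\mathcal X$, because this changes no $Z_t$ and can only lower $\mathtt{E_{Track}}$. Let $\Phi_t:=\frac1n\sum_iD(x_t^\star,y_{i,t})\in[0,R^2]$. Then
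$$
\begin{aligned}
\Phi_{t+1}&\le\frac1n\sum_iD(x^\star_{t+1},A\hat x_{i,t+1})&&\text{(Assumptions 2 and 3)}\\
&\le\frac1n\sum_iD(x^\star_t,\hat x_{i,t+1})+K\|v_t\|&&\text{(Assumptions 4 and 5)}\\
&\le\Phi_t-\eta_tZ_t+\tfrac12\eta_t^2L^2+K\|v_t\|&&\text{(Lemma 2 with }u=x_t^\star).
\end{aligned}
$$
Dividing by $\eta_t$ and using $\eta_{t+1}\le\eta_t$ and $\Phi_{t+1}\le R^2$, we get
$$Z_t\le\frac{R^2-\Phi_{t+1}}{\eta_{t+1}}-\frac{R^2-\Phi_t}{\eta_t}+\frac{K}{\eta_t}\|v_t\|+\frac{\eta_t}{2}L^2.$$
Summed over $t$, the first two terms telescope to at most $R^2/\eta_{T+1}$, so
$$\sum_{t=1}^TZ_t\le\mathtt{E_{Track}}.\tag{7}$$

Chaining (5), (6) and (7) proves the theorem. ∎
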